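\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}[prop]{Definition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{rem}[prop]{Remark}
\newtheorem{thm}[prop]{Theorem}
\newtheorem*{main}{Theorem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\hr}{\widehat r}

\title{From probing walks to nearly optimal uniform\\ Monte Carlo approximations of boundary value problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many evaluations of the distance to the boundary, per point, are needed to approximate the solution of the Poisson problem in $D\subset\R^d$ with uniform error $\gamma$. Up to logarithms, the walk on spheres estimator of Beznea, C\^impean, Lupa\c scu-Stamate, Popescu and Zarnescu uses $d^3\gamma^{-2}$ evaluations on convex and defective convex domains. Under an exterior ball condition it uses $d^6\gamma^{-2-8/\alpha}$, where $\alpha$ is the H\"older exponent of the data.

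First, we lower these costs to $d\gamma^{-2}$ and $d^2\gamma^{-2}$. The tool is a walk whose steps may be much longer than the radius of the inscribed ball. On defective convex domains its number of steps is polylogarithmic in $d/\gamma$. The estimator yields explicit ReLU networks with a corresponding reduction in size and depth.

Second, we prove lower bounds for all adaptive randomized algorithms in high dimension. The order $d\gamma^{-2}$ is optimal on convex domains, up to logarithms. The order $d^2\gamma^{-2}$ is optimal for exterior balls of small radius $\rho$, up to logarithms and a factor $d^{O(\rho)}$.
\end{abstract}

\tableofcontents

\section{Introduction}

Grid methods for elliptic boundary value problems approximate the solution everywhere, at a cost that is exponential in the dimension. Probabilistic methods are cheap in high dimension, but their classical guarantees concern one point at a time. Beznea, C\^impean, Lupa\c scu-Stamate, Popescu and Zarnescu \cite{B} showed that for the Poisson problem both advantages can be had together. A single random sample of polynomial size approximates the solution in the sup-norm, and the estimator can be turned into a ReLU deep neural network (DNN).

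It is then natural to ask which polynomial is the right one. We study this question from above and from below, for the two classes of domains on which \cite{B} obtains polynomial bounds.

\subsection{Short technical description of the results}

Let $d\ge2$, let $D\subset\R^d$ be bounded and open, and consider
\begin{equation}\label{e:pde}
\tfrac12\Delta u=-f\ \text{ in }D,\qquad u=g\ \text{ on }\partial D .
\end{equation}
Here $f$ is bounded and Borel. As in \cite{B}, $g$ is given on $\overline D$ and is $\alpha$-H\"older for some $\alpha\in(0,1]$, with seminorm $|g|_\alpha$. By translation, dilation and linearity we assume throughout that
\begin{equation}\label{e:norm}
D\subset[-1,1]^d,\qquad \operatorname{diam}(D)\le1,\qquad |g|_\infty\le1,\qquad |g|_\alpha\le1,\qquad |f|_\infty\le d .
\end{equation}
Put $r(x):=\dist(x,\R^d\setminus D)$ for $x\in\R^d$. Our geometric hypothesis is that
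\begin{equation}\label{e:H}
\Delta r\le \frac{\theta}{r}+\kappa\quad\text{weakly in }D,\qquad\text{for some }\theta\in[0,\tfrac12],\ \kappa\ge0 .
\end{equation}
It holds with $\kappa=0$ for convex domains and for the defective convex domains of \cite{B}. It holds with $\kappa=(d-1)/\rho$ under a uniform exterior ball condition of radius $\rho$. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants.

\begin{main}[Part I; see Theorem \ref{t:MC} for the full version]
Assume \eqref{e:norm} and \eqref{e:H}, and let $\gamma,\eta\in(0,1)$. There is an explicit estimator $u_M^N$, built from $N$ walks of $M$ steps, such that $\sup_D|u-u_M^N|\le\gamma$ with probability at least $1-\eta$. Each step uses $O(\log d)$ values of $r$, and
\[
M\le C\Big(1+\frac{\kappa^2}{d}\Big)L^2,\qquad N\le C\,\frac{L^2\,(dL+\log(1/\eta))}{\gamma^2},\qquad\text{where } L\le\frac C\alpha\log\frac{d+\kappa}{\gamma}.
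\]
\end{main}

\begin{main}[Part II; see Theorem \ref{t:NN}]
Suppose in addition that ReLU DNNs $\phi_r,\phi_f,\phi_g$ approximate $r,f,g$ as in \textup{(A)} and \eqref{e:data} below. Let $\mathcal L_*$ be their largest depth, and set $S_*:=\size(\phi_r)+\size(\phi_f)+\size(\phi_g)+d\mathcal L_*$. There is an explicit random ReLU DNN $\mathbb U$ such that $\sup_D|u-\mathbb U|\le\gamma$ with probability at least $1-\eta$. Its size is at most $CNMLS_*$ and its depth is at most $CML\mathcal L_*$.
\end{main}

\begin{main}[Part III; see Theorem \ref{t:low} for the model and the range of parameters]
Let $f=0$ and $g(x)=|x|^2$. Consider randomized methods that access $D$ through values of $r$ and have uniform error at most $\gamma$ with probability at least $1/2$. In high dimension and up to logarithmic factors, they need $d\gamma^{-2}$ values per point on convex domains, and $d^{2-C\rho}\rho^{-2}\gamma^{-2}$ values per point on open sets with exterior balls of radius $\rho\le c$.
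\end{main}

The table compares these bounds with those stated in \cite[Subsection 1.1]{B}. Logarithms and the dependence on $\rho$ and $\eta$ are suppressed, and $S$ is the cumulative size of $\phi_r,\phi_f,\phi_g$ used in \cite{B}.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{(defective) convex}&\multicolumn{2}{c}{exterior ball}\\
&\cite{B}&here&\cite{B}&here\\\hline
steps $M$&$d$&$1$&$d^2\gamma^{-4/\alpha}$&$d$\\
walks $N$&$d^2\gamma^{-2}$&$d\gamma^{-2}$&$d^4\gamma^{-2-4/\alpha}$&$d\gamma^{-2}$\\
values of $r$, upper bound&$d^3\gamma^{-2}$&$d\gamma^{-2}$&$d^6\gamma^{-2-8/\alpha}$&$d^2\gamma^{-2}$\\
values of $r$, lower bound&--&$d\gamma^{-2}$&--&$d^{2-C\rho}\gamma^{-2}$\\
network size&$d^5\gamma^{-2}S$&$d\gamma^{-2}S_*$&$d^{10}\gamma^{-4-20/\alpha}S$&$d^2\gamma^{-2}S_*$
\end{tabular}
\end{center}

\begin{rem}
Three points matter for this comparison.
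\begin{enumerate}
\item[(i)] One always has $S_*=O(dS)$, and $S_*=O(S)$ up to logarithms when the given networks have polylogarithmic depth.
\item[(ii)] Assumption \textup{(A)} asks that the approximate distance be valid also in a neighbourhood of $D$, as an approximate signed distance is. In \cite{B} it is valid only in $D$. We treat that case too, with one extra factor $\sqrt d$ in the number of evaluations, the size and the depth. All the upper bounds in the table still improve on those of \cite{B}.
\item[(iii)] We need no continuity of $f$ and no bound on the Lipschitz constant of $\phi_r$. Under the exterior ball condition, the accuracy required of $\phi_r$ has the same order $\gamma^{2/\alpha}/d$ as in \cite{B}.
\end{enumerate}
\end{rem}

\subsection{Further questions}

For fixed $\rho$ there remains a factor $d^{C\rho}$ between Parts I and III; it is bounded when $\rho\le1/\log d$. We do not know whether the factor $\sqrt d$ in the remark above is necessary. Part III concerns access to the domain through $r$, and is not a lower bound on the size of arbitrary networks. We do not improve the part of \cite{B} that deals with arbitrary open sets. Finally, our gain on convex domains is in the dimension: the numerical constants are large and the powers of $L$ are not optimized.

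\subsection{On earlier work}

\paragraph{Walk on spheres} The walk on spheres (WoS) is due to Muller \cite{Mu}. Binder and Braverman \cite{BB} determined how its number of steps depends on the accuracy in fixed dimension. Bounds that are explicit in $d$ appear in \cite{B}. Every walk on inscribed spheres needs a number of steps at least linear in $d$ on some convex domains; see Remark \ref{r:wos}.

\paragraph{Uniform estimates and DNNs} Grohs and Herrmann \cite{GH} used WoS to construct networks approximating $u$ in $L^2$ on convex domains. The closest work to ours is \cite{B}. From it we take the use of an approximate distance, the deterministic number of steps, the use of a bound on $\Delta r$ with a power of $r$ as Lyapunov function, and the combination of a grid with Hoeffding's inequality. Kleinberg and Kruse \cite{KK} recently extended \cite{B} to equations with drift and killing on convex domains, again with inscribed spheres and polynomial bounds.

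\paragraph{Adaptive time steps} Gaussian steps adapted to the distance to a hypersurface are well established \cite{NSS,HR}. In particular, time steps of order $r^2$ up to a logarithm, counted through an occupation integral, appear in \cite{NSS}. These works treat a fixed dimension. In high dimension such a step is not always safe: at distance $r$ from the boundary of the unit ball, the mean exit time is only of order $r/d$.

\paragraph{Lower bounds} Heinrich \cite{He} determined the randomized complexity of elliptic equations in fixed dimension, with queries to the data. We know of no earlier bound like Part III. Its ingredients have well known origins. Random polytopes go back to Nazarov \cite{Na} and are used for query lower bounds in \cite{CDNSW}. Many small absorbing balls form the ``crushed ice'' model \cite{RT}. The logarithmic cost of identifying many noisy bits at once appears in \cite{FRPU}. Concentration of submodular functions through the self-bounding property is explained in \cite{Vo}.

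\subsection{The contribution of this paper}

\paragraph{Steps beyond the inscribed ball} Let $Z$ be a standard Gaussian vector. A step $sZ$ has length about $s\sqrt d$, but $r(x+sZ)$ fluctuates only by about $s$. One trial direction therefore predicts the distance at the end of an independent step. We choose $s$ by bisection along the trial direction and then move in a fresh one. Under \eqref{e:H}, a Brownian path cannot touch the boundary and return quickly to the interior. So a safe endpoint implies a safe path, with high probability.

\paragraph{A sample size that does not grow with the length of the walk} In \cite{B}, the grid must resolve a H\"older constant that is exponential in $M$. We round the starting point instead. Rounding cannot be exact for a continuous network, so different walks use shifted grids. Shifts serve a similar purpose in \cite{LSYZ}.

\paragraph{Matching lower bounds} We place exponentially many independent random families of obstacles in one domain. The solution reveals the density of each family, while a distance query reveals at most one obstacle. Under the exterior ball condition, a further family of balls of negligible effect hides the obstacles from most queries.

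\subsection{Plan of the paper}

Section \ref{s:main} states the Brownian estimates, defines the walk and the estimator, and states the upper and lower bounds. Section \ref{s:NN} gives the network version. All proofs are in Section \ref{s:proofs}.

\section{Presentation of the main results}\label{s:main}

\subsection{Probabilistic representation and Brownian estimates}\label{ss:BM}

Let $B^x$ be Brownian motion started at $x$, let $\tau:=\inf\{t\ge0:B_t^x\notin D\}$, and put $v(x)=v_D(x):=\E\tau$. The solution of \eqref{e:pde} is
\[
u(x)=\E\, g(B^x_\tau)+\E\int_0^\tau f(B_t^x)\,dt .
\]
It is continuous in $D$ and solves the equation weakly; see \cite[Subsection 2.1]{B}. Since $|B_t^x-x|^2-dt$ is a martingale, $v\le1/d$ and $|u|\le2$. The Markov property then gives
\begin{equation}\label{e:tau}
\E\tau^2\le2|v|_\infty^2\le 2/d^2,\qquad \PP(d\tau>2k)\le2^{-k}\quad(k\in\mathbb N).
\end{equation}

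Following \cite{B}, a $\delta$-defective convex domain, $\delta<1$, satisfies $\Delta r\le\delta/(2\sup_Dr)$ weakly in $D$. We say that $D$ has exterior balls of radius $\rho$ if each point of $\partial D$ lies on the boundary of an open ball of radius $\rho$ disjoint from $D$.

\begin{prop}\label{p:ex}
Condition \eqref{e:H} holds with $(\theta,\kappa)=(0,0)$ if $D$ is convex, with $(\delta^+/2,0)$ if $D$ is $\delta$-defective convex, and with $(0,(d-1)/\rho)$ if $D$ has exterior balls of radius $\rho$.

\smallskip\noindent Proof in Subsection \ref{pf:BM}.
\end{prop}

Until Subsection \ref{ss:low} we assume \eqref{e:H}, and we set
\[
r_0:=(8\kappa+\sqrt d)^{-1},\qquad \hr:=\min(r,r_0).
\]
Thus $\kappa r_0\le1/8$ and $1\le (dr_0^2)^{-1}\le2+128\kappa^2/d$.

\begin{prop}\label{p:BM}
The following estimates hold.
\begin{enumerate}
\item[(i)] For $y\in\R^d$ and $t,h>0$, $\ \PP\big(\sup_{s\le t}\hr(B^y_s)\ge\hr(y)+h\big)\le2e^{-h^2/(4t)}$.
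\item[(ii)] For $x\in D$, $\ d\,v(x)\le5\,(r(x)/r_0)^{1-\theta}$.
\item[(iii)] Let $x\in D$, $0<\eps<r_0$, $L\ge\max(1,\log(1/\eps))$ and $\sigma:=\inf\{t\ge0:r(B^x_t)\le\eps\}$. With probability at least $1-2e^{-40L}$,
\[
\tau\le\frac{120L}{d}\qquad\text{and}\qquad\int_0^\sigma\frac{dt}{\hr(B_t^x)^2}\le\frac{2744L}{dr_0^2}.
\]
\end{enumerate}
\noindent Proof in Subsection \ref{pf:BM}.
\end{prop}

\begin{defi}
Given $\gamma\in(0,1)$, a number $\eps\in(0,r_0/300]$ is \emph{admissible} if $d\,v\le5(\gamma/100)^{2/\alpha}$ on $\{r\le201\eps\}$.
\end{defi}

By Proposition \ref{p:BM}(ii), the number
\begin{equation}\label{e:eps}
\eps=\frac{r_0}{201}\Big(\frac{\gamma}{100}\Big)^{\frac{2}{\alpha(1-\theta)}}
\end{equation}
is admissible. If a defective convex domain also has exterior balls, the value computed from $(\theta,\kappa)=(0,(d-1)/\rho)$ is admissible as well. From now on we fix $\gamma$ and an admissible $\eps$, and put
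\[
L:=\log\frac{d}{\gamma\eps}>6 .
\]
The choice \eqref{e:eps} gives the bound on $L$ in Part I.

\subsection{The probing walk and its number of steps}\label{ss:walk}

Let $\phi_r:\R^d\to\R$ be Borel and put $\phi:=\min(\phi_r^+,r_0)$. Let $n$ be the least integer of the form $2^k-1$ with $n\ge\sqrt d$. We work under one of two assumptions. Each comes with integers $w_1,\dots,w_b$ whose sum is $n$.
\begin{enumerate}
\item[(A)] $|\phi_r^+-r|\le\eps$ on $\{\dist(\cdot,D)<1\}$. Then $b:=\log_2(n+1)$ and $w_i:=2^{b-i}$ (bisection).
\item[(B)] $|\phi_r^+-r|\le\eps$ on $D$. Then $b:=n$ and $w_i:=1$ (linear scan).
\end{enumerate}
The exact distance $\phi_r=r$ satisfies (A).

Put $\beta:=(1000\sqrt L)^{-1}$ and $\Gamma(z):=e^{50L}z^+/\eps$. For $x,V\in\R^d$ and $\xi\in[0,1]$, let $\ell:=\beta(\phi(x)-100\eps)^+/n$ and $s^{(0)}:=0$, and define
\begin{equation}\label{e:probe}
s^{(i)}:=s^{(i-1)}+w_i\min\Big\{\ell,\ \Gamma\Big(\phi\big(x+(s^{(i-1)}+w_i\ell)V\big)-\tfrac12\phi(x)-\eps\xi\Big)\Big\},\qquad 1\le i\le b .
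\end{equation}
Set $s(x,V,\xi):=s^{(b)}$. Then $0\le s(x,V,\xi)\le\beta\phi(x)\le d^{-1/2}$. In words, an increase of the scale is accepted when the probe keeps about half of the current distance to the boundary.

\paragraph{The walk} Let $V_k,Z_k$ be standard Gaussian vectors and let $\xi_k$ be uniform on $[0,1]$, all independent. Define
\[
X_0:=x,\qquad s_k:=s(X_k,V_k,\xi_k),\qquad X_{k+1}:=X_k+s_kZ_k .
\]
Since $Z_k$ is independent of $s_k$ and of the past, we may realize the walk on a Brownian path independent of $(V_k,\xi_k)_k$:
\[
X_k=B^x_{T_k},\qquad T_0:=0,\qquad T_{k+1}:=T_k+s_k^2 .
\]
The $T_k$ are stopping times of the Brownian filtration enlarged at time zero by $(V_k,\xi_k)_k$.

\begin{thm}\label{t:walk}
Assume \textup{(A)} or \textup{(B)}, and let
\begin{equation}\label{e:M}
M:=\big\lceil10^{11}L^2/(dr_0^2)\big\rceil,\qquad \sigma':=\inf\{t\ge0:r(B^x_t)\le201\eps\}.
\end{equation}
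For every $x\in D$, with probability at least $1-e^{-39L}$, we have $\sigma'\le T_M<\tau\le120L/d$.

\smallskip\noindent Proof in Subsection \ref{pf:walk}.
\end{thm}

\begin{rem}\label{r:wos}
No walk on inscribed spheres is this fast. Take $D=B(0,\frac12)\cap\{|x_1|<d^{-1/2}\}$, $f=0$ and $g(x)=|x|^2$. After $M$ such steps from $0$, the mean of $g$ is at most $M/d$. Doob's inequality gives $\PP(\tau\le t)\le5dt$, so $u(0)=d\,v(0)\ge1/20$. A bias of at most $1/40$ therefore requires $M\ge d/40$.
\end{rem}

\subsection{Monte Carlo approximation in the sup-norm}\label{ss:MC}

Let $\phi_f,\phi_g:\R^d\to\R$ be Borel functions with
\begin{equation}\label{e:data}
|\phi_g-g|\le\gamma/10\ \text{ on }\overline D,\qquad|\phi_f-f|\le\gamma d/10\ \text{ on }D .
\end{equation}
For Part I, take $f$ and $g$ themselves, extended by zero. Write $\clip_a(z):=\max(-a,\min(z,a))$. After clipping, we may assume that $|\phi_g|\le1$ and $|\phi_f|\le d$ everywhere.

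Let $Y_k$ be independent copies of $\sqrt{\xi_0}\,Z_0$, independent of all the variables above. With $K:=121L$, one sample of the solution is the random function
\begin{equation}\label{e:Theta}
\Theta(x):=\clip_K\Big(\phi_g(X_M)+\sum_{k=0}^{M-1}s_k^2\,\phi_f(X_k+s_kY_k)\Big).
\end{equation}
The same variables $(V_k,\xi_k,Z_k,Y_k)_k$ are used for all $x$.

\begin{prop}\label{p:bias}
For every $x\in D$ we have $|\E\Theta(x)-u(x)|\le\gamma/4$. If $r(x)\le201\eps$, then also $|g(x)-u(x)|\le\gamma/40$.

\smallskip\noindent Proof in Subsection \ref{pf:MC}.
\end{prop}

\paragraph{Rounding the starting point} Let $h$ be the largest power of $2$ not exceeding $\gamma\eps/(100d^3)$, and let $P:=\lceil20dK/\gamma\rceil$. For $z\in\R$, start from $y=-2$ and perform the updates
\begin{equation}\label{e:round}
y\leftarrow y+w\min\{1,\,P(z-y-w)^+/h\},\qquad w=2,1,\tfrac12,\dots,h .
\end{equation}
Call the result $\Pi(z)$. Let $c_i\in\{0,\dots,P-1\}$ be the residue of $i$ modulo $P$, and put $\Pi_i(x):=\big(\Pi(x_l+c_ih/P)\big)_{l=1}^d$. With independent copies $\Theta_i$ of $\Theta$, the estimator is
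\begin{equation}\label{e:est}
\overline\Theta(x):=\frac1N\sum_{i=1}^N\Theta_i(\Pi_i(x)),\qquad
u_M^N(x):=\phi_g(x)+\clip_{\chi(x)}\big(\overline\Theta(x)-\phi_g(x)\big),
\end{equation}
where $\chi(x):=(K+1)(\phi(x)-3\eps)^+/\eps$. The last operation matters only near $\partial D$, where rounding could leave the domain.

\begin{thm}\label{t:MC}
Assume \eqref{e:norm}, \eqref{e:H}, \eqref{e:data}, and \textup{(A)} or \textup{(B)} with an admissible $\eps$. Let $\eta\in(0,1)$, let $M$ be as in \eqref{e:M}, and let $N$ be the least multiple of $P$ with
\[
N\ge32K^2\gamma^{-2}\big(d\log(3P/h)+\log(2/\eta)\big).
\]
Then, on an event of probability at least $1-\eta$,
\[
\sup_{x\in D}|u(x)-u_M^N(x)|\le\tfrac34\gamma .
\]
Moreover $M\le C(1+\kappa^2/d)L^2$ and $N\le CL^2\gamma^{-2}(dL+\log(1/\eta))$. Computing $u_M^N(x)$ takes $O(NMb)$ evaluations of $\phi_r,\phi_f,\phi_g$, where $b=O(\log d)$ under \textup{(A)} and $b=O(\sqrt d)$ under \textup{(B)}.

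\smallskip\noindent Proof in Subsection \ref{pf:MC}.
\end{thm}

\subsection{Lower bounds for the number of distance evaluations}\label{ss:low}

Take $f=0$, $g(x)=|x|^2$ and $D\subset B(0,\frac12)$. Then \eqref{e:norm} holds and
\begin{equation}\label{e:uv}
u(x)=|x|^2+d\,v_D(x).
\end{equation}
A \emph{test problem} is a finite family $\mathcal D$ of open subsets of $B(0,\frac12)$, together with points $x_1,\dots,x_J$ that belong to all of them. An algorithm knows the test problem, but not the set $D\in\mathcal D$. It may use randomness and unlimited computation, and it may ask for exact values of $r$ at adaptively chosen points of $\R^d$. It \emph{succeeds} if, for each $D\in\mathcal D$, with probability at least $1/2$ it returns all $J$ values $u(x_j)$ with error at most $\gamma$. Its \emph{cost per point} is the largest, over $D\in\mathcal D$, expected total number of queries, divided by $J$. Queries may thus be shared freely between the points.

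\begin{thm}\label{t:low}
There are absolute constants $c,C>0$ such that the following holds for $\gamma\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $\Lambda:=\log(d/\gamma)$ satisfy $\Lambda\le c\min(d,1/\gamma)$. There is a test problem of convex sets, with $J\ge e^{cd}$, on which every successful algorithm has cost per point at least
\[
\frac{c\,d}{\gamma^2\Lambda^2}.
\]
\item[(ii)] Let $0<\rho\le c$, and let $\Lambda:=\log(d/(\gamma\rho))$ satisfy $\Lambda\le c\min(d,1/\gamma)$. There is a test problem of open sets with exterior balls of radius $\rho$, with $J\ge e^{cd}$, on which every successful algorithm has cost per point at least
\[
\frac{c\,d^{\,2-C\rho}}{\rho^2\gamma^2\Lambda^5}.
\]
\end{enumerate}
\noindent Proof in Subsection \ref{pf:low}.
\end{thm}

\begin{rem}
Theorem \ref{t:MC} with $\phi_r=r$ and $\eta=1/2$ gives a successful algorithm with cost per point $O((d+\kappa^2)\gamma^{-2}L^6)$. Conversely, a sup-norm approximation that uses at most $J$ preliminary queries and $q$ queries per evaluation has cost per point at most $q+1$, so the lower bounds apply to it. The sets in \textup{(ii)} are not connected; like \cite{B}, we work with bounded open sets.
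\end{rem}

\section{The DNN counterpart}\label{s:NN}

A ReLU DNN is a map $W^k\circ\varsigma\circ\cdots\circ\varsigma\circ W^1$, where the $W^i$ are affine and $\varsigma$ takes positive parts coordinatewise. Its depth is $k$ and its size is the number of its nonzero coefficients. These are the conventions of \cite{B}; in particular, there are no skip connections.

Apart from the products in \eqref{e:Theta}, our estimator is assembled from $\phi_r,\phi_f,\phi_g$ by piecewise affine operations. For the products we use the following known result.

\begin{lem}[{\cite[Proposition 3]{Ya}}]\label{l:prod}
For $a\ge1$ and $\delta\in(0,\frac12)$, there is a ReLU DNN of size and depth $O(\log(a/\delta))$ that approximates $(y,z)\mapsto yz$ on $[-a,a]^2$ with error at most $\delta$.
\end{lem}

\begin{thm}\label{t:NN}
In the setting of Theorem \ref{t:MC}, let $\phi_r,\phi_f,\phi_g$ be ReLU DNNs, and let $S_*,\mathcal L_*$ be as in Part II. There is an explicit random ReLU DNN $\mathbb U$ with
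\[
\PP\Big(\sup_{x\in D}|u(x)-\mathbb U(x)|\le\gamma\Big)\ge1-\eta,
\]
whose size is at most $CNM(b+L)S_*$ and whose depth is at most $CM(b+L)\mathcal L_*$. In particular, under \textup{(A)} and for $\eta\ge e^{-d}$,
\[
\size(\mathbb U)\le C\,(d+\kappa^2)\,\gamma^{-2}L^6S_*,\qquad \operatorname{depth}(\mathbb U)\le C\,(1+\kappa^2/d)\,L^3\mathcal L_* .
\]
\noindent Proof in Subsection \ref{pf:NN}.
\end{thm}

\section{Proofs of the results}\label{s:proofs}

\subsection{Proofs for Subsection \ref{ss:BM}}\label{pf:BM}

\begin{proof}[Proof of Proposition \ref{p:ex}]
If $D$ is convex, then $r$ is concave in $D$. The second case follows from $\delta/(2\sup_Dr)\le\delta^+/(2r)$. In the third case, $r(x)=\inf_z(|x-z|-\rho)$ for $x\in D$, where $z$ runs over the centres of the exterior balls. Each function $x\mapsto|x-z|-(d-1)|x|^2/(2d\rho)$ is superharmonic in $D$, because $|x-z|\ge\rho$ there. Their infimum is continuous, hence superharmonic too.
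\end{proof}

Since $r$ is only Lipschitz, we record the two rules of calculus that we need.

\begin{lem}\label{l:calc}
\textup{(a)} Let $\psi$ be continuous and nondecreasing on $[0,r_0]$, with $\psi'$ locally Lipschitz on $(0,r_0]$. Then, weakly in $D$,
\[
\Delta\,\psi(\hr)\le\big[\psi''(r)+\psi'(r)(\theta/r+\kappa)\big]1_{\{r<r_0\}} .
\]
\textup{(b)} Let $F$ be continuous and let $q,H$ be locally bounded Borel functions on an open set $G$. Assume that $\frac12\Delta F+qF+H\le0$ weakly in $G$, and put $e_t:=\exp\int_0^tq(B_s)\,ds$. Then $e_tF(B_t)+\int_0^te_sH(B_s)\,ds$, stopped on leaving a relatively compact open subset of $G$, is a supermartingale.
\end{lem}

\begin{proof}
(a) Let $0\le\varphi\in C_c^\infty(D)$ and $\zeta_k(t):=\min(1,k(r_0-t)^+)$. Test \eqref{e:H} with $(\psi'\zeta_k)(r)\varphi$, which is nonnegative, Lipschitz and compactly supported. Since $|\nabla r|=1$ a.e.\ in $D$ and $\zeta_k'\le0$, we obtain
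\[
-\int(\psi'\zeta_k)(r)\,\nabla r\cdot\nabla\varphi\le\int\big[\psi''(r)+\psi'(r)(\theta/r+\kappa)\big]\zeta_k(r)\varphi .
\]
Now let $k\to\infty$.

(b) Let $F_k$ and $R_k$ be mollifications of $F$ and $qF+H$. On the given subset, $\frac12\Delta F_k\le-R_k$ for large $k$. By It\^o's formula, the drift of the process formed with $F_k$ is at most $e_t(qF_k+H-R_k)(B_t)$. The function in parentheses tends to zero boundedly and a.e., and $B_t$ has a density for $t>0$. Since $F_k\to F$ uniformly on the subset, the supermartingale inequality follows in the limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:BM}]
On $\{0<r<r_0\}$ we have $\theta/r+\kappa\le5/(8r)$. All supermartingales below are nonnegative, so localization is removed by Fatou's lemma.

(i) Let $a>\hr(y)$, $\mu>0$, $\psi(z):=\cosh(\mu(z-a)^+)$ and $F:=\psi(\hr)$. We have $\psi''\le\mu^2\psi$, and $\psi'(z)\le\mu^2z\psi(z)$ because $\tanh t\le t$. Lemma \ref{l:calc}(a) gives $\frac12\Delta F\le\mu^2F$ in $D$. As $F=1$ on a neighbourhood of $\R^d\setminus D$, this inequality holds in $\R^d$. Hence $e^{-\mu^2s}F(B^y_s)$ is a supermartingale starting at $1$. Apply the maximal inequality and let $a\downarrow\hr(y)$. The probability in question is at most $e^{\mu^2t}/\cosh(\mu h)\le2e^{\mu^2t-\mu h}$. Take $\mu=h/(2t)$.

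(ii) Since $d\,v\le1$, we may assume $r(x)<r_0$. Put $\Psi(t):=\int_0^tz^{-\theta}(1-z)\,dz$ for $t\in[0,1]$. Then $\Psi(1)\ge\frac12$, $\Psi(t)\le2t^{1-\theta}$, and
\[
\Psi''(t)+\Psi'(t)(\theta/t+\kappa r_0)\le-\tfrac78t^{-\theta}\le-\tfrac78 .
\]
Let $\zeta$ be the exit time from $\{0<r<r_0\}$ and let $p:=\PP(r(B^x_\zeta)=r_0)$. Lemma \ref{l:calc}, applied to $\Psi(\hr/r_0)$, gives
\[
\frac p2+\frac{7}{16}\,\frac{\E\zeta}{r_0^2}\le2\,(r(x)/r_0)^{1-\theta}.
\]
By the strong Markov property, $d\,v(x)\le d\,\E\zeta+p\le r_0^{-2}\E\zeta+p$. The claim follows since $32/7<5$.

(iii) By \eqref{e:tau}, $\PP(d\tau>120L)\le2^{-\lfloor60L\rfloor}\le e^{-40L}$. For the integral we may assume $r(x)>\eps$. Lemma \ref{l:calc}(a) shows that $F:=\hr^{1/4}$ satisfies $\frac12\Delta F+qF\le0$ in $D$, with $q:=\frac1{64}r^{-2}1_{\{r<r_0\}}$. Therefore
\[
\E\exp\int_0^\sigma q(B^x_t)\,dt\le(r_0/\eps)^{1/4}\le e^L,
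\]
and $\int_0^\sigma q(B^x_t)\,dt\le41L$ outside an event of probability $e^{-40L}$. It remains to use $\hr^{-2}\le64q+r_0^{-2}$ and $dr_0^2\le1$.
\end{proof}

\subsection{Proofs for Subsection \ref{ss:walk}}\label{pf:walk}

We use Gaussian concentration \cite[Theorem 5.6]{BLM}: if $F$ is $\lambda$-Lipschitz and $Z$ is standard Gaussian, then $\PP(F(Z)-\E F(Z)\ge t)\le e^{-t^2/(2\lambda^2)}$.

\begin{lem}[One step]\label{l:step}
Let $x\in D$ and $a:=\phi(x)>100\eps$. Let $V$ be standard Gaussian and $\xi$ uniform on $[0,1]$, with $V,\xi,B^x$ independent. Put $s:=s(x,V,\xi)$ and $X':=B^x_{s^2}$. With probability at least $1-e^{-49L}$, both of the following hold.
\begin{enumerate}
\item[(a)] For all $t\le s^2$, $\ \eps<\hr(B_t^x)\le\min(1.41a,\frac32\hr(x))$.
\item[(b)] Either the step is \emph{full}, meaning $s=\beta(a-100\eps)$, or $\hr(X')\le\frac23\hr(x)$.
\end{enumerate}
\end{lem}

\begin{proof}
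Note that $|\hr(x)-a|\le\eps\le0.01a$. Put $m(t):=\E\,\hr(x+tZ)$, and let
\[
z_j:=\phi(x+j\ell V)-a/2-\eps\xi,\qquad 1\le j\le n.
\]
Consider the following events.
\begin{enumerate}
\item[(G1)] $\beta|V|\le0.4\sqrt d$.
\item[(G2)] No $z_j$ lies in $(0,\eps e^{-50L})$.
\item[(G3)] $|\hr(x+j\ell V)-m(j\ell)|\le0.01a$ for $1\le j\le n$, and $|\hr(X')-m(s)|\le0.01a$.
\item[(G4)] On $[0,s^2]$, $\hr(B^x_t)$ stays below $\hr(x)+0.4a$. If it reaches $\eps$, it stays below $\eps+0.4a$ for the rest of that interval.
\end{enumerate}
By Gaussian concentration, (G1) fails with probability at most $e^{-50L}$. Conditioning on $V$ shows that (G2) fails with probability at most $ne^{-50L}$. For $t\le\beta a$, the map $z\mapsto\hr(x+tz)$ is $\beta a$-Lipschitz, and given $(V,\xi)$ the point $X'$ has the law of $x+sZ$. So (G3) fails with probability at most $2(n+1)e^{-50L}$. By Proposition \ref{p:BM}(i) and the strong Markov property, (G4) fails with probability at most $4e^{-0.04/\beta^2}\le4e^{-50L}$. Since $3n+7\le6\sqrt d+10\le e^L$, all four events hold with probability at least $1-e^{-49L}$. Assume that they do.

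\emph{The outcome of the search.} Call $j$ accepted if $z_j>0$, and rejected otherwise. By (G2) and $\ell\le1$, each minimum in \eqref{e:probe} equals $\ell$ or $0$, according as the tested index is accepted or rejected. Hence $s=j\ell$, where $j=0$ or $j$ was tested and accepted. Moreover, if $j<n$, then $j+1$ was tested and rejected. This is clear for the scan. For bisection, $j+1$ is the index tested at the stage of the lowest zero binary digit of $j$.

\emph{Validity of the probes.} We claim that $|\phi-\hr|\le\eps$ at every tested point. Under (A), this holds because $|n\ell V|\le0.4\sqrt d\,a\le0.4$. Under (B), we show by induction that the tested points lie in $D$. The point $x$, and any accepted point of $D$, has $r\ge0.49a$. The next tested point is at distance $\ell|V|\le0.4a$ from it.

\emph{Conclusion.} If $j\ge1$, then $\hr(x+j\ell V)\ge0.49a$, so $m(s)\ge0.48a$. The latter also holds if $j=0$. Hence $\hr(X')\ge0.47a$. By (G4), a path that reached the level $\eps$ would end below $0.41a$. This proves the lower bound in (a), and the upper bound follows from (G4).

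If $j=n$, the step is full. If $j<n$, the rejection of $j+1$ gives $\hr(x+(j+1)\ell V)\le0.52a$, so $m(s+\ell)\le0.53a$. The function $m$ is $\sqrt d$-Lipschitz and $\sqrt d\,\ell\le\beta a\le0.01a$. Thus $m(s)\le0.54a$ and $\hr(X')\le0.55a\le\frac23\hr(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:walk}]
Since $L>6$ and $r_0^{-1}\le e^L$, we have $M\le e^{9L}$. If $\phi(X_k)\le100\eps$, then $s_k=0$. Apply Lemma \ref{l:step}, conditionally on the past, to each of the first $M$ steps that starts in $D$ and has $\phi(X_k)>100\eps$. With probability at least $1-3e^{-40L}\ge1-e^{-39L}$, its conclusions hold at all those steps, and the conclusions of Proposition \ref{p:BM}(iii) hold too. We work on this event. By induction the path stays in $D$ up to time $T_M$, so $T_M<\tau\le120L/d$.

Suppose that $\phi(X_k)\ge200\eps$ for all $k<M$. Then $T_M<\sigma$ by Lemma \ref{l:step}(a). A full step has $s_k\ge\beta\phi(X_k)/2$, and $\hr\le1.41\phi(X_k)$ along it. It therefore contributes at least $\beta^2/8$ to $\int_0^\sigma\hr(B^x_t)^{-2}dt$. So the number $M_1$ of full steps satisfies
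\[
M_1\le\frac{8}{\beta^2}\cdot\frac{2744L}{dr_0^2}\le2.2\cdot10^{10}\,\frac{L^2}{dr_0^2}.
\]
Let $M_2:=M-M_1$. Lemma \ref{l:step} gives $\eps<\hr(X_M)\le r_0(3/2)^{M_1-M_2}$, whence $M_2\le M_1+3L$. Thus $M\le2M_1+3L$, which contradicts \eqref{e:M}.

Hence $\phi(X_k)<200\eps$ for some $k<M$. Then $\hr(X_k)<201\eps<r_0$, and so $\sigma'\le T_k\le T_M$.
\end{proof}

\subsection{Proofs for Subsection \ref{ss:MC}}\label{pf:MC}

\begin{proof}[Proof of Proposition \ref{p:bias}]
Let $T$ be a stopping time with $\sigma'\le T\le\tau$. Admissibility gives
\[
\E|B^x_\tau-B^x_T|^2=d\,\E(\tau-T)\le d\,\E v(B^x_{\sigma'})\le5(\gamma/100)^{2/\alpha}.
\]
By \eqref{e:norm} and Jensen's inequality,
\begin{equation}\label{e:stop}
\Big|u(x)-\E\Big[g(B^x_T)+\int_0^Tf(B^x_t)\,dt\Big]\Big|\le\frac{\sqrt5\,\gamma}{100}+\frac{5\gamma}{10^4}\le\frac\gamma{40}.
\end{equation}
If $r(x)\le201\eps$, we may take $T=0$, which proves the second assertion.

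Now take $T:=\min(\max(T_M,\sigma'),\tau)$, and write $\Phi(t):=\phi_g(B^x_t)+\int_0^t\phi_f(B^x_s)\,ds$. By \eqref{e:stop}, \eqref{e:data} and $\E\tau\le1/d$,
\[
|u(x)-\E\Phi(T)|\le\gamma/40+\gamma/5 .
\]
Let $\Theta^\circ$ be the expression inside the clip in \eqref{e:Theta}. The law of $Y_k$ gives $\E\Theta^\circ=\E\Phi(T_M)$, and $|\Theta^\circ|\le1+dT_M\le1+M$. On the event $E$ of Theorem \ref{t:walk} we have $T=T_M$ and $|\Theta^\circ|\le K$. Consequently, by \eqref{e:tau},
\[
|\E\Theta(x)-\E\Phi(T)|\le\E\big[(3+2M+d\tau)1_{E^c}\big]\le(3+2e^{9L})e^{-39L}+\sqrt2\,e^{-19L}\le\gamma/100 .
\]
The sum of these errors is less than $\gamma/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:MC}]
\emph{Step I (Rounding).} Let $z\in[-2,2)$, and suppose that the fractional part of $z/h$ is at least $1/P$. By induction, $y$ stays a multiple of $h$ in \eqref{e:round}. So $z-y-w$ is either negative or at least $h/P$, and each minimum is $0$ or $1$. The updates then perform binary search, and $\Pi(z)=h\lfloor z/h\rfloor$.

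Put $\Pi_i^*(x):=(h\lfloor x_l/h+c_i/P\rfloor)_{l=1}^d$. For each coordinate $x_l$, exactly one residue $c_i$ violates the condition above. Hence $\Pi_i(x)\ne\Pi_i^*(x)$ for at most $dN/P$ indices $i$, and
\begin{equation}\label{e:s1}
\Big|\overline\Theta(x)-\frac1N\sum_i\Theta_i(\Pi_i^*(x))\Big|\le\frac{2Kd}P\le\frac\gamma{10},\qquad x\in D .
\end{equation}

\emph{Step II (Bias).} For a smooth function $U$ on a closed cube of centre $y$ and half-side $t$, one has $|\partial_lU(y)|\le\frac dt\sup|U|+\frac t2\sup|\Delta U|$; see \cite[Section 3.4]{GT}. Apply this to mollifications of $u$, with $t=\eps/\sqrt d$. It gives $|\partial_lu|\le3d^{3/2}/\eps$ on $\{r>\eps\}$.

If $r(x)>2\eps$, the segment from $x$ to $\Pi_i^*(x)$ lies in this set, since each coordinate changes by at most $h$. So $|u(x)-u(\Pi_i^*(x))|\le3d^{5/2}h/\eps\le\gamma/20$. With Proposition \ref{p:bias},
\begin{equation}\label{e:s2}
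|\E\Theta_i(\Pi^*_i(x))-u(x)|\le0.3\gamma\qquad\text{if }r(x)>2\eps .
\end{equation}

\emph{Step III (Concentration).} The tuple $(\Pi_i^*(x))_{i\le N}$ depends only on $(\lfloor Px_l/h\rfloor)_l$, so it takes at most $(3P/h)^d$ values as $x$ ranges over $D$. For each value, the variables $\Theta_i(\Pi_i^*(x))$ are independent and bounded by $K$. By Hoeffding's inequality, their average differs from its mean by more than $\gamma/4$ with probability at most $2\exp(-N\gamma^2/(32K^2))$. A union bound, together with \eqref{e:s1} and \eqref{e:s2}, shows that with probability at least $1-\eta$,
\[
|\overline\Theta-u|\le0.65\gamma\quad\text{on }\{r>2\eps\}.
\]

\emph{Step IV (The boundary layer).} The value $u_M^N(x)$ lies between $\phi_g(x)$ and $\overline\Theta(x)$. It equals the former if $\chi(x)=0$ and the latter if $\chi(x)\ge K+1$. If $\chi(x)>0$, then $r(x)>2\eps$ and Step III applies. If $\chi(x)<K+1$, then $r(x)<5\eps$, and $|\phi_g(x)-u(x)|\le\gamma/8$ by Proposition \ref{p:bias}. This proves the error bound in all cases.

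The bound on $N$ follows from $\log(3P/h)=O(L)$ and $P=O(dL/\gamma)$. Each step evaluates $\phi_r$ at $b+1$ points and $\phi_f$ at one point.
\end{proof}

\subsection{Proofs for Subsection \ref{ss:low}}\label{pf:low}

By \eqref{e:uv}, the task is to estimate the numbers $d\,v_D(x_j)$. We construct the sets inside $B(0,11)$. Dilation by $1/22$ brings them into $B(0,\frac12)$, and changes $\gamma$ and $\rho$ only by constant factors. Throughout, $\Lambda\le c\min(d,1/\gamma)$ with $c$ sufficiently small. In particular $d$ and $\Lambda$ are large and $\gamma$ is small. We fix $J:=\lceil e^{d/10^4}\rceil$.

\paragraph{Blocks and arrays} A \emph{block} consists of an open set $G\subset B(0,2)$, a point $x_0\in G$, and finitely many closed obstacles $(O_a)_{a\in A}$ not containing $x_0$. For Brownian motion from $x_0$, let $\tau$ be the exit time from $G$ and $\tau_a$ the exit time from $G\setminus O_a$. Put
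\[
\pi_a:=\PP(\tau_a<\tau),\qquad F(\omega):=d\,\E\max_{a\in A}\omega_a(\tau-\tau_a),\quad\omega\in\{0,1\}^A .
\]
Thus $F(\omega)$ is the decrease of $d\,v(x_0)$ caused by deleting from $G$ the obstacles with $\omega_a=1$. Let $\mu(p)$ be the mean of $F$ for independent Bernoulli$(p)$ bits. Since $d\,v_G\le4$, the strong Markov property gives
\begin{equation}\label{e:infl}
0\le F\le4,\qquad d\,\E(\tau-\tau_a)\le4\pi_a,\qquad\mu(p)\le4p\sum_a\pi_a .
\end{equation}

An \emph{array} of this block consists of an open set $\mathbf G$, points $x_1,\dots,x_J$, and closed sets $O_{j,a}$. We require that, for all $\omega=(\omega_1,\dots,\omega_J)\in(\{0,1\}^A)^J$, the set
\[
D_\omega:=\mathbf G\setminus\bigcup_{\omega_{j,a}=1}O_{j,a}
\]
contains all the $x_j$ and satisfies
\begin{equation}\label{e:array}
\big|d\,v_{D_\omega}(x_j)-d\,v_G(x_0)+F(\omega_j)\big|\le\gamma,\qquad1\le j\le J .
\end{equation}
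Call $(j,a)$ \emph{visible} from $y$ if $\dist(y,O_{j,a})<\dist(y,\R^d\setminus\mathbf G)$. Let $\nu$ be the largest number of pairs visible from one point.

\begin{lem}\label{l:low}
Suppose that, for some $p_1\in(0,\frac14]$,
\begin{equation}\label{e:block}
\max_a\pi_a\le\frac{\gamma^2}{36d},\qquad\mu(p_1)\ge\frac14,\qquad p_1\sum_a\pi_a\le e^{10^6\Lambda}.
\end{equation}
Then every successful algorithm for the family $(D_\omega)$ has cost per point at least
\[
\frac{c\,d}{\gamma^2\Lambda^2\min(1,p_1\nu)} .
\]
\end{lem}

\begin{proof}
\emph{Step I (Two close densities).} Put $p_0:=p_1e^{-10^6\Lambda}/32$. By \eqref{e:infl}, $\mu(p_0)\le1/8$. Divide $[p_0,p_1]$ into $\lfloor1/(64\gamma)\rfloor$ intervals whose endpoints have a common ratio $1+\delta$. Then $\delta\le C\gamma\Lambda$. One of these intervals, say $[p,p']$, satisfies
\[
\mu(p')-\mu(p)\ge8\gamma .
\]
Choose $q_1,\dots,q_J$ independently and uniformly in $\{p,p'\}$. Given these, let the $\omega_{j,a}$ be independent Bernoulli$(q_j)$ bits. Run the algorithm on $D_\omega$, and let $Q$ be its number of queries. We may assume $\E Q<\infty$.

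\emph{Step II (The output determines the densities).} We use the inequality for self-bounding functions \cite[Theorem 6.12]{BLM}. Let $Z\ge0$ be a function of independent variables, and let $Z_a$ be a function that does not depend on the $a$-th one. If $0\le Z-Z_a\le1$ and $\sum_a(Z-Z_a)\le Z$, then
\[
\PP(|Z-\E Z|\ge t)\le2\exp\big(-t^2/(2\E Z+2t/3)\big).
\]
Let $F_a$ be $F$ with the $a$-th bit set to zero. Then $0\le F-F_a\le4\pi_a\le\gamma^2/(9d)$. Also $\sum_a(F-F_a)\le F$, because for each Brownian path at most one deletion changes the maximum. Apply the inequality to $Z=9dF/\gamma^2$ with $t=9d/\gamma$. It gives
\[
\PP\big(|F(\omega_j)-\mu(q_j)|\ge\gamma\big)\le2e^{-d}.
\]
By \eqref{e:array}, with probability at least $\frac12-2Je^{-d}\ge\frac25$, the output yields every $\mu(q_j)$ with error at most $3\gamma$. In that case it determines every $q_j$.

\emph{Step III (Queries read few bits).} A query at $y$ can be answered by inspecting the bits of the visible obstacles in order of increasing distance, and stopping at the first $1$. Let $\mathcal N$ be the total number of distinct bits read in this way. Clearly $\mathcal N\le\nu Q$. Moreover, at most $Q$ of these bits equal $1$, while each newly read bit equals $1$ with conditional probability at least $p$. Hence
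\begin{equation}\label{e:reads}
p\,\E\mathcal N\le\min(1,p_1\nu)\,\E Q .
\end{equation}

\emph{Step IV (Many bits must be read).} Let $l_j$ be the log-likelihood ratio of the bits read in block $j$, for the true value of $q_j$ against the other value. Given the bits read and the internal randomness of the algorithm, the $q_j$ are independent. The likelier value of $q_j$ has conditional probability $(1+e^{-|l_j|})^{-1}$. So the conditional probability of guessing all of them is at most $(1+\sum_je^{-|l_j|})^{-1}$.

By Step II, it follows that $\sum_je^{-|l_j|}\le4$ with probability at least $1/5$. On that event, Jensen's inequality gives $\sum_j|l_j|\ge J\log(J/4)$. The likelihood ratio is a martingale with boundedly many steps, so $\E e^{-l_j}=1$. Since $|z|\le z+2e^{-z}$ for all real $z$,
\[
\sum_j\E l_j\ge J\big(\tfrac15\log(J/4)-2\big)\ge cJd .
\]
On the other hand, the relative entropy between Bernoulli$(p)$ and Bernoulli$(p')$, in either order, is at most $(p'-p)^2/(p(1-p'))\le2p\delta^2$. Summing over the bits read gives $\sum_j\E l_j\le2p\delta^2\,\E\mathcal N$. Combining this with \eqref{e:reads} and $\delta\le C\gamma\Lambda$ proves the lemma.
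\end{proof}

Below we use the Chernoff bound $(ze^{1-z})^{d/2}$, for $\PP(\chi_d^2\le zd)$ when $z<1$ and for $\PP(\chi^2_d\ge zd)$ when $z>1$.

\begin{proof}[Proof of Theorem \ref{t:low}(i)]
\emph{Step I (The array).} Let $k:=\lceil10^6\Lambda\rceil$, so that $k\le d/10^4$, and write $\R^d=\R^{d-k}\times\R^k$. Choose unit vectors $x_1,\dots,x_J\in\R^{d-k}\times\{0\}$ with $\langle x_i,x_j\rangle\le\frac12$ for $i\ne j$. A greedy choice works, because each vector excludes a cap of normalized measure at most $e^{-(d-k)/8}$. Set
\[
\mathbf G=G:=B(0,2),\qquad A:=\{0\}\times\{\pm k^{-1/2}\}^k,\qquad O_{j,a}:=\Big\{y:\langle y-x_j,x_j+a\rangle\ge\tfrac1{10}\sqrt{k/d}\Big\}.
\]
Each $D_\omega$ is convex and contains all the $x_j$. The blocks $(G,x_j,(O_{j,a})_a)$ are congruent under rotations fixing $A$, so they have the same function $F$.

\emph{Step II (Hitting probabilities).} Start Brownian motion at $x_j$. Then
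\[
\PP(\tau>200/d)\le\PP(\chi_d^2\le9d/200)\le e^{-d}.
\]
Since $|x_i+a|^2=2$, the process $\langle B^{x_j}_s-x_j,x_i+a\rangle$ reaches a level $t>0$ before time $200/d$ with probability at most $e^{-dt^2/800}$. Taking $i=j$ gives
\[
\pi_a\le e^{-d}+e^{-k/80000}\le2e^{-12\Lambda}\le\gamma^2/(36d).
\]
For $i\ne j$, hitting $O_{i,a}$ requires reaching the level $\frac12$. So an obstacle of another block is hit before $\tau$ with probability at most
\[
e^{-d}+J2^ke^{-d/3200}\le3e^{-d/10^4}\le\gamma/4 .
\]
Together with $d\,v_G\le4$, this proves \eqref{e:array}.

\emph{Step III (The obstacles have an effect).} Let $p_1:=\frac14$, so that $p_1\sum_a\pi_a\le2^k\le e^{10^6\Lambda}$. Let $a^*\in A$ maximize $\langle B^{x_j}_{1/d}-x_j,x_j+a\rangle$. The maximum has the law of
\[
d^{-1/2}\Big(\zeta_0+k^{-1/2}\sum_{i=1}^k|\zeta_i|\Big),
\]
with independent standard normal $\zeta_i$. The bracket has mean $\sqrt{2k/\pi}$ and variance at most $2$. By Chebyshev's inequality, the event $E:=\{B^{x_j}_{1/d}\in O_{j,a^*}\}$ has probability at least $31/32$.

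On $E$ we have $\tau_{a^*}\le1/d$. The bits are independent of the path, $d\,\E\tau=3$, and $\E(d\tau)^2\le32$. Therefore
\[
\mu(p_1)\ge\tfrac14\,\E[(d\tau-1)1_E]\ge\tfrac14\big(3-1-\sqrt{32\,\PP(E^c)}\big)\ge\tfrac14 .
\]
Thus \eqref{e:block} holds, and Lemma \ref{l:low} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:low}(ii)]
We may assume $\rho\le1/100$. Put
\[
\lambda:=\log(d/\rho),\qquad w:=\frac{8\rho\lambda}d,\qquad R:=\min\Big(\rho\lambda,\frac1{100}\Big),\qquad m:=\Big\lfloor\frac{d}{1000R^2\lambda}\Big\rfloor .
\]
Since $1\le\lambda\le\Lambda\le cd$, we have $w\le\rho\le R$, $\ 1\le m\le e^{2\lambda}$, and $m\ge d/(2000\rho^2\lambda^3)$.

\emph{Step I (Balls that hide the obstacles).} By a theorem of Rogers \cite{Ro}, for $d\ge3$ the space $\R^d$ has a periodic covering by closed balls of any given radius, with density at most $d\log d+d\log\log d+5d$. This is at most $d^2$ for large $d$. Take the radius $\rho+w$, translate the covering uniformly at random over a period, and let $\mathcal C$ be the set of centres in $B(0,2)$. Then
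\[
\E\sum_{z\in\mathcal C}\Big(\frac\rho{|z|}\Big)^{d-2}\le\frac{d^2}{|B(0,\rho+w)|}\int_{B(0,2)}\Big(\frac\rho{|y|}\Big)^{d-2}dy=\frac{2d^3}{\rho^2}\Big(1+\frac w\rho\Big)^{-d}\le\frac{2d^3}{\rho^2}e^{-4\lambda}\le\frac1{100}.
\]
Fix a translate for which the sum is at most $1/100$, and put
\[
G:=B(0,1)\setminus\bigcup_{z\in\mathcal C}\overline B(z,\rho),\qquad x_0:=0\in G .
\]
Brownian motion from $0$ ever hits $\overline B(z,\rho)$ with probability $(\rho/|z|)^{d-2}$. This and the covering property give
\begin{equation}\label{e:mask}
d\,v_G(0)\ge0.99,\qquad\dist(y,\R^d\setminus G)\le w\quad\text{for all }y .
\end{equation}

\emph{Step II (The obstacles).} For a small mesh $h'$, let $A:=h'\mathbb Z^d\cap\{\frac1{10}\le|a|\le1\}$, $O_a:=\overline B(a,R)$ and $W:=|B(0,R)|/h'^d$. As $h'\to0$, the lattice count of a ball of given radius is asymptotic to its volume divided by $h'^d$, uniformly in the centre. So we can fix $h'$ such that $W\ge16$ and
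\begin{itemize}
\item every closed ball of radius $R$ contains at least $0.9W$ lattice points;
\item every closed ball of radius $R(2m)^{-1/d}$ contains at most $0.6W/m$ lattice points;
\item every closed ball of radius $R+w$ contains at most $2W(1+w/R)^d$ lattice points;
\item $\sum_{a\in A}(R/|a|)^{d-2}\le Wd/R^2$, by comparison with the integral over $B(0,1)$.
\end{itemize}
Put $p_1:=4/(mW)\le\frac14$. We have $\pi_a\le(R/|a|)^{d-2}\le10^{2-d}\le\gamma^2/(36d)$ and $p_1\sum_a\pi_a\le4d/R^2\le e^{10^6\Lambda}$.

\emph{Step III (The obstacles have an effect).} Let $t_i:=(1+i/m)/(8d)\le1/(4d)$ for $1\le i\le m$. Let $E$ be the event that
\[
\frac1{16}\le|B^0_{t_i}|^2\le\frac12\quad\text{for all }i,\qquad|B^0_{t_i}-B^0_{t_l}|^2\ge\frac1{16m}\quad\text{for all }i\ne l .
\]
By the Chernoff bound, $\PP(E^c)\le2m^2e^{-d/16}\le1/100$. On $E$, the balls $\overline B(B^0_{t_i},R)$ lie in $\{\frac1{10}\le|y|\le1\}$. The intersection of two of them is empty or lies in a closed ball of radius $(R^2-\frac1{64m})^{1/2}$. The ratio of the volume of that ball to $|B(0,R)|$ is at most
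\[
\exp\big(-d/(128mR^2)\big)\le e^{-7\lambda}\le1/(2m).
\]
By Bonferroni's inequality, the union of the $m$ balls contains at least $0.9mW-0.3mW\ge mW/2$ points of $A$. Each such point $a$ has $\tau_a\le1/(4d)$. Given the path, at least one of them has $\omega_a=1$ with probability at least $1-e^{-2}$. Using \eqref{e:mask} and $\E(d\tau)^2\le2$, we get
\[
\mu(p_1)\ge(1-e^{-2})\,\E\big[(d\tau-\tfrac14)1_E\big]\ge(1-e^{-2})\big(0.99-0.25-\sqrt{0.02}\big)\ge\tfrac14 .
\]
Thus \eqref{e:block} holds.

\emph{Step IV (The array).} By comparing volumes, a maximal $5$-separated subset of $B(0,10)$ has at least $2^d$ points. Choose $x_1,\dots,x_J$ among them, and put $\mathbf G:=\bigcup_j(x_j+G)$ and $O_{j,a}:=x_j+O_a$. The blocks do not interact, so the left side of \eqref{e:array} is zero.

A boundary point of $D_\omega$ lies on the boundary of a deleted ball of radius at least $\rho$, or on one of the well separated spheres $\partial B(x_j,1)$. Hence $D_\omega$ has exterior balls of radius $\rho$.

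By \eqref{e:mask}, the obstacles visible from a point belong to one block and have their centres within $R+w$ of that point. Since $dw/R\le8+800\rho\lambda$ and $\rho\log(1/\rho)\le1$,
\[
p_1\nu\le\frac8m\,e^{dw/R}\le\frac{C\,d^{800\rho}}{m}\le C\,d^{800\rho-1}\rho^2\Lambda^3 .
\]
Lemma \ref{l:low} completes the proof.
\end{proof}

\subsection{Proofs for Section \ref{s:NN}}\label{pf:NN}

\begin{proof}[Proof of Theorem \ref{t:NN}]
Fix the random variables. In \eqref{e:Theta} we have $0\le s_k\le1$ and $|\phi_f|\le d$. Replace each product $s_k^2\phi_f(\cdot)$ by two applications of Lemma \ref{l:prod}, with total error at most $\gamma/(10M)$. Since $M\le e^{9L}$, each replacement has size and depth $O(L)$. Let $\mathbb U$ be the resulting version of \eqref{e:est}. The walks are unchanged and clipping is $1$-Lipschitz, so $|\mathbb U-u_M^N|\le\gamma/10$. The error bound now follows from Theorem \ref{t:MC}.

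To count the weights we use three elementary facts. First, the identity $z=z^+-(-z)^+$ carries a scalar through a layer with $O(1)$ weights. It also joins two networks by doubling only the two layers at the junction. So a chain of any length has at most four times the sum of the sizes, and the depths add. Second, minima, maxima and clips of scalars are networks of size $O(1)$. Third, sizes add when networks of equal depth are run in parallel.

One sample is computed by a chain of stages acting on a state of $O(d)$ scalars, which is carried through each stage. The vectors $V_k,Z_k,Y_k$ are constants. Hence maps such as $(x,s,\ell)\mapsto x+(s+w_i\ell)V_k$ are linear, with $O(d)$ nonzero coefficients. The rounding \eqref{e:round} has size $O(dL)$ and depth $O(L)$. Each step of the walk consists of $O(b)$ calls to the given networks, each of size $O(S_*)$ and depth $O(\mathcal L_*)$, and one product stage of size $O(dL)$ and depth $O(L)$. These sizes include the carried state. Since $S_*\ge d$, one sample has size $O(M(b+L)S_*)$ and depth $O(M(b+L)\mathcal L_*)$.

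Run the $N$ samples in parallel, carry $x$ alongside them, and append the last operation of \eqref{e:est}, which has size $O(S_*)$. This gives the general bounds. Under (A) we have $b=O(L)$, and the last display of the theorem follows from the bounds on $M$ and $N$.
\end{proof}

\end{document}
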